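# A SHARP GAP IN THE ORDER OF CONVERGENCE OF TWO STEFFENSEN-BASED METHODS FOR UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afzalinejad's Methods A and B replace the Hessian in Newton's method by forward differences of the gradient. In one variable their orders are at least $1+\sqrt2$ and $3$. In several variables the known lower bound is $2$. We ask which local R-orders actually occur for a real analytic objective at a minimizer with positive definite Hessian. In $n$ variables there is a gap: either both methods have order exactly $2$, or their orders are at least two explicit numbers $\alpha_n\approx 2+2^{-n-1}$ and $\beta_n\approx2+2^{-n}$. The second case occurs precisely when a quadratic map formed from the mixed third derivatives is nilpotent, and both bounds are attained for every $n$. In two variables we find all orders below the scalar ones: there are four for Method A and seven for Method B. In two or three variables, a linear change of variables, depending on the objective, always makes both methods superquadratic.

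**Mathematics Subject Classification.** 65K05, 65H10, 90C53.

**Keywords.** Unconstrained optimization, Steffensen's method, R-order, forward differences, nilpotent polynomial map.

## 1. Introduction

We study the local solution of the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

Throughout, $f$ is real analytic near a local minimizer $x^*$, the Hessian $H=\nabla^2f(x^*)$ is positive definite, and $g=\nabla f$ is evaluated exactly. We call such an objective *admissible*.

Let $D(x,h)$ be the matrix whose $j$th column is $(g(x+h_je_j)-g(x))/h_j$, read as $\partial_jg(x)$ when $h_j=0$. Afzalinejad [1] proposed the following iterations:

$$\text{A:}\qquad L_{k+1}=D\big(x_k,-L_k^{-1}g(x_k)\big),\qquad x_{k+1}=x_k-L_{k+1}^{-1}g(x_k),$$

$$\text{B:}\qquad h_k=-D\big(x_k,g(x_k)\big)^{-1}g(x_k),\qquad x_{k+1}=x_k-D(x_k,h_k)^{-1}g(x_k).$$

For $n=1$, Method A is Traub's method with memory [11], of order $1+\sqrt2$, and Method B is a Steffensen-secant method of order $3$ (see [1, 12]). For general $n$, both are shown in [1] to converge at least quadratically, as do other discretized Newton methods [8].

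The R-order of a sequence $x_k\to x^*$, when it exceeds one, equals
$$\liminf_{k\to\infty}\big(-\log\|x_k-x^*\|\big)^{1/k}.$$
We denote by $\rho_A(f)$ and $\rho_B(f)$ the smallest R-order over all starting data close to the solution. The starting data are $(x_0,L_0)$ near $(x^*,H)$ for Method A, and $x_0$ near $x^*$ for Method B. By Lemma 2.1 below, this smallest order is attained on a residual set of starting data. Our question is: *which numbers occur as $\rho_A(f)$ and $\rho_B(f)$?*

It is known that mixed derivatives can spoil a scalar order. Grau-Sánchez, Noguera and Amat [5] exhibit Ostrowski-type methods whose computed orders fall from $4$ and $6$ to $3$ and $4$. Exact orders are understood when the leading term of the error map vanishes in no nonzero direction (see [6] and the discussion in [3]). For Methods A and B, however, the quadratic term vanishes on every coordinate axis. Favre and Jonsson [4] treat degenerate leading terms for dominant superattracting germs in two variables, and prove that the rate of attraction is a quadratic integer. Their theorem does not say which rates a given method produces, and it covers neither $n\ge3$ nor the matrix memory of Method A.

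In this paper we show that the order $2$ is isolated in every dimension, and we determine the next possible order. For $m\geq1$, let $\alpha_m$ and $\beta_m$ be the unique solutions greater than $2$ of

$$(\alpha-2)(\alpha+\alpha^2+\dots+\alpha^m)=1,\qquad(\beta-2)(1+\beta+\dots+\beta^{m-1})=1. \tag{1.2}$$

Both sequences decrease, with $\alpha_m-2\sim2^{-m-1}$ and $\beta_m-2\sim2^{-m}$.

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\alpha_m$ | $1+\sqrt2$ | 2.1479 | 2.0660 | 2.0317 |
| $\beta_m$ | 3 | 2.3028 | 2.1304 | 2.0622 |

Among admissible objectives in $n$ variables, the smallest order above $2$ is $\alpha_n$ for Method A and $\beta_n$ for Method B. The classical scalar orders are thus the first terms of two sequences. To our knowledge, this gap and the low-dimensional results that follow it are new.

Section 2 proves the gap and its sharpness. Section 3 lists the orders below the scalar ones for $n=2$, and shows that a change of variables always gives superquadratic convergence for $n\le3$. Section 4 contains some remarks, and Section 5 concludes.

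## 2. The order of convergence in $n$ variables

Powers of a map denote its iterates, and a map is *nilpotent* if some iterate vanishes identically. The letter $C$ denotes constants independent of $k$.

### 2.1. Error equations

Put $u=x-x^*$ and write $H^{-1}g(x^*+u)=u+N(u)$, so that $N(u)=O(\|u\|^2)$. Define

$$\Delta(u,y)=H^{-1}D(x^*+u,\,y-u)-I,\qquad R(u,y)=\Delta(u,y)u-N(u).$$

A Newton-like step from $x^*+u$ with difference increments $y-u$ has error $\Psi(u,y)=(I+\Delta)^{-1}R$. Equivalently,

$$\Psi=R-\Delta\Psi. \tag{2.1}$$

A monomial $u^\nu$ of $N_i$ that involves $\sigma$ distinct variables contributes

$$\frac{u^\nu}{u_j}\sum_{r=0}^{\nu_j-1}\Big(\frac{y_j}{u_j}\Big)^r\ \text{ to }\Delta_{ij},\qquad(\sigma-1)u^\nu+u^\nu\sum_j\sum_{r=1}^{\nu_j-1}\Big(\frac{y_j}{u_j}\Big)^r\ \text{ to }R_i. \tag{2.2}$$

Mixed monomials therefore survive in $R$ even when the prediction is perfect, that is, when $y=0$. The quadratic ones form the map

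$$Q(u)=\sum_{i<j}u_iu_j\,H^{-1}\nabla\partial_i\partial_jf(x^*). \tag{2.3}$$

With $E=H^{-1}L-I$, one step of each method reads

$$\text{A:}\qquad y=Eu-N(u)-Ey,\qquad u^+=\Psi(u,y),\qquad E^+=\Delta(u,y), \tag{2.4}$$

$$\text{B:}\qquad y=\Psi\big(u,\,u+g(x^*+u)\big),\qquad u^+=\Psi(u,y). \tag{2.5}$$

From (2.1) and (2.2) we obtain

$$\begin{aligned}\text{A:}&\quad u^+=Q(u)+O\big(\|u\|^2(\|u\|+\|E\|)\big),\qquad E^+=O(\|u\|),\\ \text{B:}&\quad u^+=Q(u)+O(\|u\|^3).\end{aligned} \tag{2.6}$$

Each method is thus an iteration $z^+=\Phi(z)$, with state $z=(u,E)$ or $z=u$. The map $\Phi$ is analytic, fixes $0$, and has nilpotent derivative there. In Method A the sequences $z_k$ and $u_k$ have the same R-order, since $\|E_{k+1}\|\le C\|u_k\|$.

### 2.2. Computing exact orders

Let $\Phi$ be any real analytic map near $0\in\mathbb R^\ell$ with $\Phi(0)=0$ and $\Phi'(0)$ nilpotent. On a small complex polydisc $\Omega$ centred at $0$, the iterates of $\Phi$ are holomorphic, bounded by $1$, and tend uniformly to $0$. Put

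$$M_k=\sup_{\Omega/2}\|\Phi^k\|,\qquad\rho(\Phi)=\liminf_{k\to\infty}(-\log M_k)^{1/k}.$$

**Lemma 2.1.** *Every orbit starting in $\Omega/2$ has R-order at least $\rho(\Phi)$. Equality holds on a residual subset of $\mathbb R^\ell\cap\Omega/2$. In particular, $\rho(\Phi)$ does not depend on $\Omega$.*

*Proof.* The first assertion is clear. The real points of larger order lie in the countable union of the relatively closed sets
$$\{z:\ \|\Phi^k(z)\|\le\exp(-\xi^k)\text{ for all }k\ge j\},\qquad j\in\mathbb N,\quad \xi\in\mathbb Q,\quad\xi>\rho(\Phi).$$
Suppose that one of these contains a real box. Apply the two-constants theorem to $\log\|\Phi^k\|\le0$, one variable at a time. It gives $\theta>0$, depending only on the box and $\Omega$, such that $M_k\le\exp(-\theta\xi^k)$ for $k\ge j$. This contradicts $\xi>\rho(\Phi)$. Hence all these sets are nowhere dense. □

Now give each coordinate $z_i$ a weight $w_i>0$, and give the monomial $z^\nu$ the weight $\sum\nu_iw_i$. We write $[\xi]$ for any series whose monomials all have weight at least $\xi$. If $\Phi_i=[\lambda w_i]$ for every $i$, the *leading part* of $\Phi$ is the polynomial map $P$ whose $i$th component collects the terms of $\Phi_i$ of weight exactly $\lambda w_i$.

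The lower bound in the next lemma is a familiar kind of estimate for coupled sequences [9]. The criterion for equality is a local counterpart of a criterion of Blanc and van Santen for degree growth [2, Prop. A]. For dominant homogeneous maps, the growth estimate in the proof is known from the theory of Green functions [10].

**Lemma 2.2.** *Let $\lambda>1$ and suppose that $\Phi_i=[\lambda w_i]$ for all $i$. Then $\rho(\Phi)\ge\lambda$. If the leading part $P$ is not nilpotent, then $\rho(\Phi)=\lambda$.*

*Proof.* Put $|z|_w=\max_i|z_i|^{1/w_i}$. Near $0$ we have $|\Phi(z)|_w\le C|z|_w^\lambda$, which gives the lower bound.

Suppose that $P$ is not nilpotent. Put $B_\tau=\{z\in\mathbb C^\ell:|z|_w\le\tau\}$ and $\pi_k=\max_{B_1}|P^k|_w>0$. By weighted homogeneity, $\max_{B_\tau}|P^k|_w=\tau^{\lambda^k}\pi_k$.

The Zariski closures $Z_k$ of $P^k(\mathbb C^\ell)$ are irreducible and decreasing, so $Z_m=Z_{m+1}$ for some $m$. By Chevalley's theorem, $P^{m+1}(\mathbb C^\ell)$ contains a nonempty Zariski open subset of $Z_m$. The preimage of this subset under $P^m$ is a nonempty Zariski open subset of $\mathbb C^\ell$. By Baire's theorem, there is therefore an integer $\tau$ such that the closed set
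$$\{z\in B_1:\ P^m(z)\in P^{m+1}(B_\tau)\}$$
contains a ball $U$. Then $P^k(U)\subset P^{k+1}(B_\tau)$ for all $k\ge m$.

The components of $P^k$ have degree at most $C\lambda^k$. Bernstein's growth inequality gives $\sup_{B_1}|q|\le C^{\deg q}\sup_U|q|$ for every polynomial $q$. Consequently $\pi_k\le C^{\lambda^k}\pi_{k+1}$ for $k\geq m$, and so $\pi_k\ge\exp(-C\lambda^k)$.

Each component of $P^k$ has at most $C\lambda^{k\ell}$ monomials. Hence some coefficient of $P^k$ has modulus at least $\exp(-C\lambda^k)$. This is also a Taylor coefficient of $\Phi^k$, because $(P^k)_i$ is the part of $(\Phi^k)_i$ of weight $\lambda^kw_i$. Its monomial has degree at most $C\lambda^k$, so Cauchy's estimate gives $M_k\ge\exp(-C\lambda^k)$. Thus $\rho(\Phi)\le\lambda$. □

We shall often use the following sufficient condition for $P$ not to be nilpotent.

**(M)** There is a nonempty set of coordinates such that each corresponding component of $P$ is a nonzero monomial in these coordinates alone.

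### 2.3. The gap

**Theorem 2.3.** *Let $f$ be an admissible objective in $n$ variables, and let $Q$ be the map (2.3).*

*(a) If $Q$ is not nilpotent, then $\rho_A(f)=\rho_B(f)=2$.*

*(b) If $Q^m=0$, then $\rho_A(f)\ge\alpha_m$ and $\rho_B(f)\ge\beta_m$.*

*(c) If $Q$ is nilpotent, then $Q^n=0$.*

*In particular, $\rho_A(f)\notin(2,\alpha_n)$ and $\rho_B(f)\notin(2,\beta_n)$.*

*Proof.* (a) Give the entries of $u$ weight $1$ and those of $E$ weight $1/2$. By (2.6), Lemma 2.2 applies with $\lambda=2$, and the $u$-component of the leading part is $Q$.

(b) Let $V_j$ be the Euclidean closure of $Q^j(\mathbb R^n)$. Then $V_0=\mathbb R^n$, $V_m=\{0\}$ and $Q(V_j)\subset V_{j+1}$. Let $v$ be a point of $V_j$ nearest to $u$. Since $0\in V_j$, we have $\|v\|\le2\|u\|$, and so
$$\operatorname{dist}(Q(u),V_{j+1})\le\|Q(u)-Q(v)\|\le C\|u\|\operatorname{dist}(u,V_j).$$
Put $r_k=u_{k+1}-Q(u_k)$. Applying the last inequality successively to $u_{k+j}$ and $V_j$, for $j=0,\dots,m-1$, gives

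$$\|u_{k+m}\|\le C\sum_{j=0}^{m-1}\|r_{k+j}\|\prod_{i=j+1}^{m-1}\|u_{k+i}\|. \tag{2.7}$$

By (2.6), for $k\ge1$ we have $\|r_k\|\le C\|u_k\|^2\|u_{k-1}\|$ in Method A and $\|r_k\|\le C\|u_k\|^3$ in Method B. Set $(\lambda,\gamma)=(\alpha_m,1/\alpha_m)$ for A and $(\lambda,\gamma)=(\beta_m,1)$ for B. In both cases (1.2) says that

$$\gamma=(\lambda-2)(1+\lambda+\dots+\lambda^{m-1}). \tag{2.8}$$

Hence, for $1\le l\le m$,

$$\lambda^l=2+(\lambda-2)\sum_{i=0}^{l-1}\lambda^i+\sum_{i=1}^{l-1}\lambda^i\ \le\ 2+\gamma+\sum_{i=1}^{l-1}\lambda^i. \tag{2.9}$$

Let $\varepsilon,\theta\in(0,1)$ and $k\ge1$, and suppose that $\|u_i\|\le\varepsilon\theta^{\lambda^i}$ for all $i<k+m$. By (2.9) with $l=m-j$, the $j$th term of (2.7) is at most $C\varepsilon^3\theta^{\lambda^{k+m}}$. If $\varepsilon$ is small enough, independently of $k$ and $\theta$, the assumed bound therefore holds for $i=k+m$ too.

To start the induction, discard finitely many iterates so that all remaining errors are smaller than $\varepsilon$. Then choose $\theta$ so close to $1$ that the bound holds for $i\le m$. It follows that the R-order is at least $\lambda$.

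(c) The Zariski closures $Z_j$ of $Q^j(\mathbb C^n)$ are irreducible and decreasing, and $Z_{j+1}$ is the closure of $Q(Z_j)$. Once two consecutive terms agree, the sequence is constant. If it ends at $\{0\}$, the dimension must drop at each step until it is zero. □

### 2.4. Sharpness in every dimension

Equality in (2.7) suggests the error map $(u_1u_2,u_1u_3,\dots,u_1u_n,u_1^3)$. We cannot prescribe $Q$ freely, because third derivatives are symmetric. The next proof restores the symmetry by adding terms of higher weight.

**Theorem 2.4.** *For every $n\ge1$ there is an admissible cubic polynomial $f$ in $n$ variables with $\rho_A(f)=\alpha_n$ and $\rho_B(f)=\beta_n$.*

*Proof.* Let $H$ be tridiagonal, with $2$ on the diagonal and $-1$ beside it. Let $H_k$ be its leading $k\times k$ block. All entries of $H_k^{-1}$ are positive.

We construct vectors $q^{ij}=q^{ji}\in\mathbb R^n$, for $i\ne j$, with two properties:

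1. For $i<j$, we have $q^{ij}\in\operatorname{span}(e_1,\dots,e_{j-1})$ and $(q^{1j})_{j-1}=1$.
2. For distinct $i,j,k$, the number $(Hq^{ij})_k$ is symmetric in $i,j,k$.

Suppose that the vectors with both indices below $k$ are known. For each $i<k$, define $q^{ik}\in\mathbb R^{k-1}\subset\mathbb R^n$ by
$$(H_{k-1}q^{ik})_j=(Hq^{ij})_k\quad(j<k,\ j\ne i),\qquad(H_{k-1}q^{ik})_i=\tau_{ik}.$$
This gives property 2 for triples with largest index $k$. Take $\tau_{ik}=0$ for $i>1$. Since $(H_{k-1}^{-1})_{k-1,1}\neq0$, we can choose $\tau_{1k}$ so that $(q^{1k})_{k-1}=1$.

By property 2, there is a symmetric tensor $T$ with $T_{ijk}=(Hq^{ij})_k$ whenever $i\ne j$. Its entries $T_{jjj}$ are free. Put
$$f(x)=\tfrac12x^THx+\tfrac16T[x,x,x],\qquad x^*=0.$$
Then $Q(u)=\sum_{i<j}q^{ij}u_iu_j$. With $a^j=\frac12H^{-1}T[e_j,e_j,\cdot]$, formula (2.2) gives
$$N(u)=Q(u)+\sum_ja^ju_j^2,\qquad R(u,y)=Q(u)+\sum_ja^ju_jy_j.$$
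Write $a=a^1$. The first column of $H^{-1}$ is positive, so we can choose $T_{111}$ such that $a_1a_n\ne0$.

Take $\lambda,\gamma$ as in (2.8), with $m=n$. Define $w_1=1$ and $w_{j+1}=\lambda w_j-1$. Then $w_{j+1}-w_j=(\lambda-2)\lambda^{j-1}$, so
$$1=w_1<\dots<w_n<w_{n+1}=1+\gamma,\qquad\lambda w_n=2+\gamma.$$
Give $u_j$ the weight $w_j$. By property 1, $Q_n=0$, and $Q_j$ contains only monomials $u_iu_l$ with $i<l$ and $l>j$. For $j<n$, its unique term of least weight is therefore $u_1u_{j+1}$, of weight $\lambda w_j<2+\gamma$.

In Method B, the part of $y$ of least weight is $3au_1^2$, because $1+H_{11}=3$. Also $\Delta\Psi=[1+\lambda]$. Up to terms of weight greater than $3$,
$$u^+=Q(u)+3a_1a\,u_1^3.$$
The leading part is $(u_1u_2,\dots,u_1u_n,\,3a_1a_nu_1^3)$, which satisfies (M).

In Method A, give every entry of $E$ the weight $\gamma=1/\lambda$. By (2.4), the part of $y_j$ of least weight is $E_{j1}u_1$. Up to terms of weight greater than $2+\gamma$,
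$$u^+=Q(u)+a\,u_1^2E_{11}.$$
Moreover $E^+=[1]$, and the part of $E_{11}^+$ of weight $1$ is $a_1u_1$. So (M) holds for the coordinates $u_1,\dots,u_n,E_{11}$.

In both cases Lemma 2.2 shows that the order equals $\lambda$. □

## 3. Problems with two or three variables

Let first $n=2$ and write $u=(s,t)$. Then $Q(u)=st\,v$ for a vector $v$.

If $v_1v_2\ne0$, then $Q(v)=v_1v_2\,v$. Hence $Q$ is not nilpotent and both orders equal $2$. If $v=0$, Theorem 2.3(b) gives orders at least $1+\sqrt2$ and $3$.

After a possible exchange of the variables, the remaining case is
$$Q(s,t)=(c\,st,\,0),\qquad c\ne0. \tag{3.1}$$
The next two proofs treat this case. To test a candidate order $\lambda$, we give $s$ the weight $1$ and $t$ the weight $w=\lambda-1$.

### 3.1. Method A: four orders below $1+\sqrt2$

**Theorem 3.1.** *As $f$ ranges over the admissible objectives in two variables, the values of $\rho_A(f)$ below $1+\sqrt2$ are exactly $2$ and the largest real roots of*
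$$\lambda^3=\lambda^2+2\lambda+1,\qquad\lambda^3=\lambda^2+3\lambda-1,\qquad\lambda^3=2\lambda^2+2.$$
*These roots are approximately $2.1479$, $2.1701$ and $2.3593$.*

*Proof.* Assume (3.1). Let $a$ be the coefficient of $s^2$ in $N_1$. Let $b$, $d$ and $\mu$ be the coefficients of $s^2$, $t^2$ and $s^3$ in $N_2$.

Take $2<\lambda\le1+\sqrt2$ and put $\gamma=1/\lambda$. Then $1<w\le1+\gamma<2$ and
$$2+\gamma\ge\lambda,\qquad2+w\ge\lambda w.$$
The last two inequalities are strict when $\lambda<1+\sqrt2$.

Each entry of $E$ has weight $\gamma$, unless a larger weight is assigned below. By (2.4),
$$y_i=E_{i1}(s-y_1)+E_{i2}(t-y_2)-N_i, \tag{3.2}$$
so $y=[1+\gamma]$. Formulas (2.1) and (2.2) now give $E^+=[1]$ and
$$s^+=c\,st+[2+\gamma],\qquad t^+=b\,sy_1+d\,ty_2+[2+w],$$
$$E_{11}^+=a(s+y_1)+ct+[2],\qquad E_{22}^+=[w].$$
If $b=0$, they also give $E_{21}^+=\mu s^2+[1+w]$. When $\lambda<1+\sqrt2$, the leading part of $s^+$ is $c\,st$. There are four cases.

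*Case 1: $ab\ne0$.* Let $\lambda$ be the first root, so that $\lambda w=2+\gamma$. The leading parts of $t^+$ and $E_{11}^+$ are $b\,s^2E_{11}$ and $as$.

*Case 2: $a=0$, $b\ne0$.* Let $\lambda$ be the second root, so that $\lambda w=2+w\gamma$. Give $E_{11}$ the weight $w\gamma$. Since $1+w\gamma<\min(w+\gamma,2)$, the term of least weight in $y_1$ is $E_{11}s$, and $ty_2$ has weight greater than $\lambda w$. The leading parts of $t^+$ and $E_{11}^+$ are $b\,s^2E_{11}$ and $ct$.

*Case 3: $b=0$, $d\mu\ne0$.* Let $\lambda$ be the third root, so that $\lambda w=w+1+2\gamma$. Give $E_{21}$ the weight $2\gamma$ and $E_{22}$ the weight $w\gamma$. Here $1+2\gamma\approx1.85$ and $w+w\gamma\approx1.94$. By (3.2), the term of least weight in $y_2$ is $E_{21}s$. The leading parts of $t^+$ and $E_{21}^+$ are $d\,stE_{21}$ and $\mu s^2$.

In these three cases (M) holds, so $\rho_A(f)=\lambda$.

*Case 4: $b=0$, $d\mu=0$.* Let $\lambda=1+\sqrt2$, so that $\lambda w=2+w$ and $w+w\gamma=2$. If $d=0$, then $t^+=[\lambda w]$. If $\mu=0$, then $E_{21}^+=[\lambda]$, and we give $E_{21}$ the weight $1$ and $E_{22}$ the weight $w\gamma$. Then (3.2) gives $y_2=[2]$, and again $t^+=[\lambda w]$. Hence $\rho_A(f)\ge1+\sqrt2$.

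Cases 1, 2 and 3 occur at the origin for, respectively,
$$\frac{s^2+t^2+s^2t}2+\frac{s^3}3,\qquad\frac{s^2+t^2+s^2t}2,\qquad\frac{(s+t)^2+t^2}2+\frac{(s+t)^3+t^3}3+\frac{s^4}4.$$
Indeed, the corresponding maps $N$ are
$$(s^2+st,\ s^2/2),\qquad(st,\ s^2/2),\qquad(s^2+2st+2s^3,\ t^2-s^3).$$
Finally, $\frac12(s^2+t^2)+\frac16(s+t)^3$ has $v=(1,1)$, so both methods have order $2$ on it. □

### 3.2. Method B: seven orders below $3$

**Theorem 3.2.** *As $f$ ranges over the admissible objectives in two variables, the values of $\rho_B(f)$ below $3$ are exactly*
$$2,\quad\frac{1+\sqrt{13}}2,\quad1+\sqrt2,\quad\frac{1+\sqrt{17}}2,\quad\frac{3+\sqrt5}2,\quad1+\sqrt3,\quad\frac{1+\sqrt{21}}2.$$

*Proof.* Assume (3.1) and take $2<\lambda\le3$. By (2.6), $s^+=[\lambda]$, with leading part $c\,st$ when $\lambda<3$.

Every monomial $s^it^j$ of $t^+$ has $i+j\ge3$. Its weight is at least $\lambda w$ exactly when $\lambda\le\lambda_{ij}$, where $\lambda_{ij}$ is the larger root of $(\lambda-1)(\lambda-j)=i$. We have $\lambda_{ij}<3$ exactly when $i+2j<6$. This leaves the monomials
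$$s^3,\quad s^2t,\quad s^4,\quad st^2,\quad s^3t,\quad s^5. \tag{3.3}$$
Their numbers $\lambda_{ij}$ are the six irrational values in the statement, in the same increasing order.

If none of these monomials occurs in $t^+$, Lemma 2.2 gives $\rho_B(f)\ge3$. Otherwise let $s^it^j$ be the first one that occurs, and take $\lambda=\lambda_{ij}$. The leading part of $t^+$ is a nonzero multiple of this monomial. Hence (M) holds and $\rho_B(f)=\lambda_{ij}$.

It remains to realize the values. The first was realized above, and the second is $\beta_2$, realized in Theorem 2.4. For the other five, take
$$f=\frac{s^2+t^2+s^2t}2+\frac{s^4}{24}+\kappa_1\frac{s^2t^2}2+\kappa_2\frac{s^4}4+\kappa_3\frac{st^3}3+\kappa_4\frac{s^3t^2}2+\kappa_5\frac{s^5}5.$$
We compute with weights $1$ and $2$ for $s$ and $t$. Here $H=I$ and
$$N_1=st+(\tfrac16+\kappa_2)s^3+\kappa_5s^4+[5],\qquad N_2=\tfrac12s^2+\kappa_1s^2t+\kappa_3st^2+\kappa_4s^3t.$$
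Whenever the second argument of $\Delta$ has the form $([1],[2])$, we have
$$\Delta_{11}=[2],\qquad\Delta_{12}=s+[3],\qquad\Delta_{21}=[1],\qquad\Delta_{22}=[2].$$

In the first stage of (2.5), the second argument is $(2s+[3],[2])$. By (2.2),
$$R_1=st+(1+6\kappa_2)s^3+14\kappa_5s^4+[5],\qquad R_2=s^2+[4].$$
Then (2.1) gives
$$y_1=st+6\kappa_2s^3+14\kappa_5s^4+[5],\qquad y_2=s^2+[4].$$

In the second stage, $\Delta_{21}=s/2+[3]$, $R_1=st+[5]$, and
$$R_2=\tfrac12sy_1+\kappa_1s^2t+\kappa_3(st^2+sty_2)+\kappa_4s^3t+[6].$$
By (2.1), $s^+=st+[5]$ and $t^+=R_2-\frac12s^2t+[6]$. That is,
$$t^+=\kappa_1s^2t+3\kappa_2s^4+\kappa_3st^2+(\kappa_3+\kappa_4)s^3t+7\kappa_5s^5+[6].$$
Setting one $\kappa_i$ equal to $1$ and the others equal to $0$ makes each of the last five monomials in (3.3) the first to occur. □

### 3.3. Crossing the gap by a change of variables

For $n\geq2$, nilpotency of $Q$ is exceptional in fixed coordinates. The methods depend on the coordinates, however, and in low dimension every objective has favourable ones.

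**Theorem 3.3.** *Let $f$ be admissible and $n\in\{2,3\}$. There is an invertible matrix $M$ such that $\tilde f(x)=f(Mx)$ satisfies*
$$\rho_A(\tilde f)\ge\alpha_n,\qquad\rho_B(\tilde f)\ge\beta_n.$$
*The matrix depends only on the second and third derivatives of $f$ at $x^*$. For $n=2$ it can be chosen to be a rotation.*

*Proof.* Let $T=\nabla^3f(x^*)$ and define the commutative product $x*y=H^{-1}T[x,y,\cdot]$. If $M$ has columns $b_j$, the map (2.3) for $\tilde f$ is
$$\tilde Q(u)=M^{-1}\sum_{i<j}u_iu_j\,b_i*b_j.$$
It suffices to find a basis with
$$b_i*b_j\in\operatorname{span}(b_1,\dots,b_{j-1})\qquad(i<j). \tag{3.4}$$
Indeed, $\tilde Q$ then maps $\operatorname{span}(e_1,\dots,e_j)$ into $\operatorname{span}(e_1,\dots,e_{j-1})$. So $\tilde Q^n=0$, and Theorem 2.3 applies.

For $n=2$, rotate an orthonormal pair $(b_1,b_2)$ through the angle $\pi$. The number $b_2^T(b_1*b_2)$ turns into its negative, so it vanishes on the way. This gives (3.4).

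For $n=3$, make a preliminary change of variables so that $H=I$. For a unit vector $p$, let $S_p$ be the symmetric operator on $p^\perp$ that represents $T[p,\cdot,\cdot]$ there. Let $J$ be a quarter turn of $p^\perp$. Condition (3.4) holds if we find $p$, a basis $b_1,b_2$ of $p^\perp$, and $b_3\notin p^\perp$ such that
$$T[p,b_3,x]=0\quad\text{for all }x\in p^\perp, \tag{3.5}$$
$$b_2^TS_pb_1=0,\qquad T[b_1,b_2,Jb_1]=0. \tag{3.6}$$

Call a unit vector $p$ *critical* if $p*p\in\mathbb Rp$. These are the critical points of $T[x,x,x]$ on the unit sphere, so at least one exists. If $p$ is critical, (3.5) holds with $b_3=p$. If $S_p$ is invertible, (3.5) has a solution $b_3\in p+p^\perp$.

Consider (3.6). If $S_p$ is singular, take $b_2\neq0$ in its kernel. The symmetric form $T[b_2,\cdot,\cdot]$ on $p^\perp$ has two orthogonal eigenvectors. One of them is not parallel to $b_2$, and it serves as $b_1$.

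If $S_p$ is invertible, put $b_2=JS_pb_1$, which gives the first equation. The second equation is then odd in $b_1$, so it has a solution on the unit circle. We obtain a basis unless $b_2$ is parallel to $b_1$. In that exceptional case, (3.6) shows that $b_1^TS_pb_1=0$ and that $b_1$ is critical.

The theorem is therefore proved in each of two situations:

- (i) some critical $p$ has $S_p$ singular or definite;
- (ii) some $p$ with $S_p$ invertible is orthogonal to no critical vector.

Suppose that there are finitely many critical vectors, and take one of them. Either it satisfies (i), or a small perturbation of it satisfies (ii).

Suppose that there are infinitely many. The three cubic components of $K(x)=x\times(x*x)$ then have infinitely many common zeros in the projective plane. By Bézout's theorem, they either vanish identically or have a nonconstant greatest common divisor $h$, which we may take to be real.

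If $K\equiv0$ or $\deg h=1$, then $K$ vanishes on a plane. On the unit circle of this plane, $T[x,x,x]$ is constant and odd, hence zero. Thus $x*x=0$ on the plane, and by polarization $x*x'=0$ for all $x,x'$ in it. Every unit vector $p$ of the plane is then critical with $S_p$ singular, so (i) holds.

If $\deg h\ge2$, write $K=hV$, where $V\not\equiv0$ is homogeneous of degree at most $1$. Since $x^TV(x)\equiv0$, we have $V(x)=\omega\times x$ with $\omega\ne0$. Since $K(x)$ is orthogonal to $x*x$, we get $(\omega\times x)^T(x*x)\equiv0$. This says that $T[x,x,x]$ is invariant under rotations about $\omega$. Hence $p=\omega/\|\omega\|$ is critical and $S_p$ is a multiple of the identity. Again (i) holds. □

## 4. Some remarks

(1) For $n\ge2$, the identity $Q^n=0$ is a proper algebraic condition on the second and third derivatives at $x^*$. For instance, it fails for $\frac12\|x\|^2+\frac16(x_1+x_2)^3$. The quadratic bounds of [1] are therefore exact for a generic admissible objective.

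(2) Rosenbrock's function $100(x_1^2-x_2)^2+(x_1-1)^2$, one of the test functions in [1], has $Q(u)=-u_1u_2\,(200,400)$. Both methods have order exactly $2$ on it. After a suitable rotation of the axes, their orders are at least $\alpha_2$ and $\beta_2$. Theorem 3.3 is an existence result, since the change of variables uses derivatives at the solution.

(3) The proof of Theorem 2.3(b) uses only (2.6), which also holds for $f\in C^4$. In addition, the proof of Theorem 2.3 for Method B uses no structure beyond analyticity and (2.6). Hence every real analytic fixed-point iteration in $\mathbb R^n$ whose derivative vanishes at the fixed point has order either $2$ or at least $\beta_n$.

(4) The map $Q$ appears because $D(x,h)$ does not satisfy the secant equation $D(x,h)h=g(x+h)-g(x)$. The classical divided differences, which change the coordinates one after another [7], do satisfy it. With them, $R=\Delta y-N(y)$, no term $Q$ arises, and the scalar lower bounds carry over.

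## 5. Conclusion

For analytic objectives with positive definite Hessian at the minimizer, the nilpotency of one quadratic map decides whether Methods A and B converge faster than quadratically. In $n$ variables the smallest superquadratic orders are exactly $\alpha_n$ and $\beta_n$. In two variables, Theorems 3.1 and 3.2 list every order below the scalar ones. In two or three variables, a superquadratic order can always be obtained by a linear change of variables.

Two questions remain open. The first is whether only finitely many orders below the scalar ones occur for each $n\ge3$. The second is the largest dimension in which Theorem 3.3 holds. Condition (3.4) imposes $\binom{n+1}3$ equations on $n^2-n$ essential parameters. This count suggests that the construction cannot work for generic objectives beyond $n=5$, but we have not proved this.

## References

[1] M. Afzalinejad, Rapidly convergent Steffensen-based methods for unconstrained optimization. *RAIRO-Oper. Res.* **53** (2019) 657–666.

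[2] J. Blanc and I. van Santen, Dynamical degrees of affine-triangular automorphisms of affine spaces. arXiv:1912.01324.

[3] R.A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801.

[4] C. Favre and M. Jonsson, Eigenvaluations. *Ann. Sci. École Norm. Sup.* **40** (2007) 309–349.

[5] M. Grau-Sánchez, M. Noguera and S. Amat, On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods. arXiv:1110.2281.

[6] J.H. Hubbard and P. Papadopol, Superattractive fixed points in $\mathbb C^n$. *Indiana Univ. Math. J.* **43** (1994) 321–365.

[7] F.-A. Potra and V. Pták, Nondiscrete Induction and Iterative Processes. Pitman (1984).

[8] J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables. Academic Press (1970).

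[9] J.W. Schmidt, On the R-order of coupled sequences. *Computing* **26** (1981) 333–342.

[10] N. Sibony, Dynamique des applications rationnelles de $\mathbb P^k$. *Panor. Synthèses* **8** (1999) 97–185.

[11] J.F. Traub, Iterative Methods for the Solution of Equations. Prentice-Hall (1964).

[12] Q. Zheng, P. Zhao, L. Zhang and W. Ma, Variants of Steffensen-secant method and applications. *Appl. Math. Comput.* **216** (2010) 3486–3496.
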